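# A Polynomial-Time Approximation Scheme with Exactly Efficient Solutions for Spanning Trees and Matroid Bases with a Fixed Number of Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies compromise solutions of the multi-objective spanning tree problem. A Kalai-Smorodinsky (KS) solution must be both efficient (Pareto-optimal) and fair. Weighted sums give efficient trees that may be far from fair, while approximation schemes give nearly fair trees that may be dominated. We show that the two guarantees can be combined. For every fixed number $k$ of linear objectives with integer costs and every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm that computes a set of *exactly efficient* trees approximating the regret vector of every spanning tree within a factor $1+\varepsilon$. The algorithm works for every matroid given by an independence oracle. The exponent of its running time is $O_k(\varepsilon^{-2(k-1)})$. For two objectives, it yields an efficient tree whose KS ratio is within $1+\varepsilon$ of the optimum over the whole Pareto front. We also show that such trees exist within $O_k(\varepsilon^{-2(k-1)})$ edge exchanges of a supported tree, whatever the graph and the costs.

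**Keywords:** Minimum Spanning Tree Problem · Multi-Objective Combinatorial Optimization · Kalai-Smorodinsky solution · Matroids

## 1 Introduction

In the multi-objective spanning tree problem, every edge of a graph has $k$ costs, and all $k$ total costs are to be minimized. A tree is *efficient* if no other tree is at least as good in every objective and better in one. An efficient tree is *supported* if it minimizes a weighted sum of the objectives with positive weights. Supported trees are easy to compute. The other efficient trees are much harder to reach: already for two objectives, it is coNP-hard to decide whether a given tree is efficient (see Section 4).

Nguyen, Nguyen, Nguyen and Vu [14] proposed to select one efficient tree by the bargaining rule of Kalai and Smorodinsky [11]. They gave a weakly polynomial search among the supported trees of a bi-objective instance, and asked for an algorithm that covers the whole Pareto front. The restriction matters, since it can cost a factor arbitrarily close to 2 in the KS ratio. More generally, weighted sums guarantee only a factor $k$ for $k$ minimization objectives [3].

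Better factors are known if efficiency is given up. For fixed $k$, Papadimitriou and Yannakakis [15] compute $(1+\varepsilon)$-approximate Pareto sets of spanning trees. Aissi, Bazgan and Vanderpooten [1] approximate the min-max regret, and Grandoni et al. [7] treat matroid bases. Later work makes the approximation exact in some of the objectives [2, 10]. None of these guarantees prevents the returned solutions from being dominated. In bargaining this is a basic defect, since no party would object to replacing such a solution. Exact algorithms are available when the costs are small integers [6].

In this paper, we obtain exact efficiency together with the factor $1+\varepsilon$. Theorem 2 states that, for fixed $k$ and $\varepsilon$, a $(1+\varepsilon)$-approximate Pareto set consisting only of efficient solutions can be computed in deterministic polynomial time. It holds for the bases of any matroid and for integer costs encoded in binary. The approximation is relative to the Utopia point, as the KS rule requires. We know of no published polynomial-time algorithm that always returns efficient trees and improves on the weighted-sum factor, even for $k=2$.

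The proof has two parts. The first is a volume argument showing that a suitable efficient basis lies within a constant number of exchanges of a supported one. This also gives a worst-case justification for searching around supported trees, as proposed by Hamacher and Ruhe [9]. The second part is a procedure that certifies the efficiency of this basis.

Three ingredients have antecedents elsewhere. Passing to a subset of minimal growth is the idea of Petridis's proof of the Plünnecke inequalities [16]. Our linear program (5) is a discrete, multidimensional relative of the price problem in Bayesian persuasion [5]. The estimate (6) is in the spirit of the Lewy-Stampacchia inequality for obstacle problems [12]. No result of these three papers is used.

The paper is organized as follows. Section 2 defines the problem and proves the existence result. Section 3 presents the algorithm. Section 4 derives the consequences for the KS solution and discusses their limits. Section 5 concludes.

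## 2 Efficient compromise solutions for matroid bases

### 2.1 KS solution and approximate Pareto sets

Let $M$ be a matroid of rank $n\ge1$ on a set $E$ of $m\ge2$ elements, given by an independence oracle. We write $r$ for its rank function, $\mathrm{cl}$ for its closure, and $r(X\mid Y)=r(X\cup Y)-r(Y)$. For a connected graph, $E$ is the edge set and the bases are the spanning trees. The greedy algorithm always breaks ties by one fixed order of $E$.

Let $c_1,\dots,c_k:E\to\mathbb Z$ be the costs, where $k\ge2$, and let $C\ge2$ bound their absolute values. As in [14], we shift the objectives by the Utopia point. The *regrets* of a basis $B$ are

$$P_i(B)=c_i(B)-\min_{B'}c_i(B'),\qquad i=1,\dots,k .$$

A basis $B'$ *dominates* $B$ if $P(B')\le P(B)$ and $P(B')\ne P(B)$. A basis is efficient if no basis dominates it.

**Definition 1 (KS solution [13, 14]).** *Given positive numbers $\nu_1,\dots,\nu_k$, the KS ratio of $B$ is $\rho(B)=\max_iP_i(B)/\nu_i$. A KS solution is an efficient basis that minimizes $\rho$.*

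In [14], $k=2$ and $\nu$ is the difference between the Nadir and Utopia points.

**Definition 2.** *An efficient $\varepsilon$-Pareto set is a set $\mathcal A$ of efficient bases such that, for every basis $B$, some $A\in\mathcal A$ satisfies $P(A)\le(1+\varepsilon)P(B)$.*

For nonnegative costs this implies $c_i(A)\le(1+\varepsilon)c_i(B)$ for all $i$, which is the requirement of [15].

Throughout, $0<\varepsilon\le1$, $d=k-1$ and $\gamma=1/\lceil10k/\varepsilon\rceil$. We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the maximum norm. Let $H=\mathbb R^{d}\times\{0\}$. We denote $d$-dimensional volume in $H$ by $|\cdot|$, and $k$-dimensional volume by $\mathrm{vol}$.

We use Grünbaum's theorem [8] in the following form: a closed halfspace containing the centroid of a compact convex set of positive volume contains more than a third of its volume.

### 2.2 Normalized instances

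Given $f:E\to\mathbb R^k$ and $\lambda\in\mathbb R^k$, call $e$ *tied* if $\lambda\cdot f(e)=\lambda\cdot f(e')$ for some $e'\neq e$. The map $f$ is *generic* if it is injective and every $\lambda\ne0$ has fewer than $2k$ tied elements. This property does not depend on the choice of linear coordinates.

**Lemma 1.** *Suppose that $m^{2k}+1$ distinct rational values are allowed for each coordinate of each $f(e)$. Then a generic $f$ with allowed values can be computed in polynomial time.*

*Proof.* Regard the coordinates as variables. For a forest on the vertex set $E$ with $j$ edges, $1\le j\le k$, take the determinant formed by the first $j$ coordinates of the differences $f(e)-f(e')$ along its edges. There are at most $m^{2k}$ such determinants. Each is a nonzero polynomial that is affine in every variable.

Fix the variables one at a time. At each step, a determinant forbids at most one value, so all of them can be kept nonzero. Then $f$ is injective. Moreover, $2k$ tied elements would give a forest with $k$ edges whose differences are all orthogonal to $\lambda$, which is impossible. $\square$

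We treat one *target* $b\in\mathbb Q_{>0}^k$ at a time. It is *feasible* if $P(B^*)\le b$ for some basis $B^*$. Put $\tau=\gamma/(4\max\{1,\|b\|\})$.

**Lemma 2.** *One can compute a generic map $f$ and a vector $o$ such that the values $y(B)=o+\sum_{e\in B}f(e)$ of the bases have the following properties.*

1. *$y(B)\ge0$, and $P_i(B)\le(1+2k\gamma)\,b_i\,y_i(B)$ for all $i$.*
2. *If $B'$ dominates $B$, then $y(B')\le y(B)-\tau\mathbf 1$.*
3. *If $P(B^*)\le b$, then $y(B^*)\le\mathbf 1$. If moreover $B^*-e'+e$ is a basis, then $f(e)\ge f(e')$ or $\|f(e)-f(e')\|\le3/\gamma$.*

*Proof.* Let $\Theta(v)=(v+\gamma(\sum_iv_i)\mathbf 1)/(1+2k\gamma)$ and $f^0(e)=\Theta\big((c_i(e)/b_i)_i\big)$. By Lemma 1, choose a generic $f$ with $f(e)\in f^0(e)+[0,\tau/n]^k$. Write $\bar P_i=P_i/b_i$, and choose $o$ so that

$$y(B)\in\Theta(\bar P(B))+[0,\tau]^k\quad\text{for all }B.$$

Property 1 is immediate. If $B'$ dominates $B$, then $\bar P(B)-\bar P(B')$ is nonnegative with coordinate sum at least $1/\|b\|$. Its image under $\Theta$ is at least $2\tau\mathbf 1$, which gives property 2.

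For property 3, we have $y_i(B^*)\le(1+k\gamma)/(1+2k\gamma)+\tau\le1$. Put $v=\bar P(B^*-e'+e)-\bar P(B^*)$, so that $v\ge-\mathbf 1$. If $\sum_iv_i\ge2/\gamma$, then $\Theta(v)\ge\tau\mathbf 1$, and $f(e)\ge f(e')$. Otherwise $\|v\|\le2/\gamma+k$, and $\|f(e)-f(e')\|\le2/\gamma+k+2+\tau\le3/\gamma$. $\square$

For $q\in\mathbb R^k$ and $V\subseteq\mathbb R^k$, define

$$N_f(q,V)=\big\{e\in E:\ e\notin\mathrm{cl}\{e':\ q+f(e')-f(e)\in V\}\big\}.$$

This set shrinks as $V$ grows. The next lemma holds for arbitrary $f$ and $o$.

**Lemma 3.** *If no basis has its value in $V$, then every basis with value $q$ is contained in $N_f(q,V)$.*

*Proof.* Let $B$ have value $q$, and let $e\in B\setminus N_f(q,V)$. Since $e\notin\mathrm{cl}(B-e)$, some $e'$ with $q+f(e')-f(e)\in V$ lies outside $\mathrm{cl}(B-e)$. Then $B-e+e'$ is a basis with value in $V$, a contradiction. $\square$

Thus, if $N_f(q,V)$ has $n+O(1)$ elements, we can test by enumeration whether $q$ is the value of a basis. We now construct convex sets in which this situation occurs.

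### 2.3 The excess of a convex set

A *body* is a closed convex set $K$ with $\emptyset\ne K\ne\mathbb R^k$ and $K-\mathbb R^k_+=K$. Put

$$\Phi_K(q)=\min\{s:\ q-s\mathbf 1\in K\}.$$

This function is convex, nondecreasing and 1-Lipschitz, and $\Phi_K(q+s\mathbf 1)=\Phi_K(q)+s$. Conversely, every function $\Phi$ with these properties belongs to the body $\{\Phi\le0\}$. The interior of $K$ is $\{\Phi_K<0\}$.

**Definition 3.** *Let $w:E\to\mathbb R^k$, and let $K'\subseteq K$ be bodies such that $K\setminus K'$ is bounded. With $E_p(K)=\{e:\ p+w(e)\in K\}$, the excess of $K$ over $K'$ is*

$$\mathrm{ex}_w(K,K')=\int_{\mathbb R^k}\big[r(E_p(K))-r(E_p(K'))\big]\,dp\;-\;n\,\mathrm{vol}(K\setminus K').\tag{1}$$

*The body $K$ is $\Lambda$-lean over $K'$ for $w$ if $\mathrm{ex}_w(K,K'')\le\Lambda\,\mathrm{vol}(K\setminus K'')$ for every body $K''$ with $K'\subseteq K''\subseteq K$.*

The excess is additive along chains of bodies. Leanness is preserved when both bodies are translated, and when the bodies and $w$ are scaled by the same factor.

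**Lemma 4.** *Let $K'\subseteq K$ and $w$ be as in Definition 3.*

1. *$\mathrm{ex}_w(K,K')\ge0$.*
2. *If $0\le s\le1$ and $\Phi_{K_s}=(1-s)\Phi_{K'}+s\Phi_K$, then $\mathrm{ex}_w(K_s,K')\le s\,\mathrm{ex}_w(K,K')$.*
3. *For every $\Lambda\ge0$, some body $K^*$ between $K'$ and $K$ is $\Lambda$-lean over $K'$ and satisfies $\mathrm{ex}_w(K'',K^*)\ge\Lambda\,\mathrm{vol}(K''\setminus K^*)$ for every body $K''$ between $K^*$ and $K$.*

*Proof.* Let $\omega_K(p)$ be the minimum weight of a basis for the weights $\Phi_K(p+w(e))$. Put $\varphi=\Phi_{K'}-\Phi_K$. This function is nonnegative and constant in the direction $\mathbf 1$, and it has bounded support on $H$.

For each $s$, a minimum-weight basis spans the elements of weight at most $s$ by its own elements of weight at most $s$. Integrating (1) in the direction $\mathbf 1$ therefore gives

$$\mathrm{ex}_w(K,K')=\int_H\big[\omega_{K'}(t)-\omega_K(t)-n\varphi(t)\big]\,dt.\tag{2}$$

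1. Let $G_p$ be the greedy basis for the weights $\Phi_{K'}(p+w(e))$. It does not change when a multiple of $\mathbf 1$ is added to $p$. We have $\omega_{K'}(t)-\omega_K(t)\ge\sum_{e\in G_t}\varphi(t+w(e))$. A change of variables for each $e$ gives
$$\int_H(\omega_{K'}-\omega_K)\ \ge\ \int_H\varphi(t)\cdot\#\{e:\ e\in G_{t-w(e)}\}\,dt .$$
Fix $t$, and let $\lambda$ be a subgradient of $\Phi_{K'}$ at $t$. At $p=t-w(e)$, the weight of $e'$ minus the weight of $e$ is at least $\lambda\cdot(w(e')-w(e))$. So every element scanned before $e$ at $p$ is also scanned before $e$ for the weights $\lambda\cdot w$. Hence all $n$ elements of the greedy basis for $\lambda\cdot w$ are counted, and (2) is nonnegative.

2. This follows from (2), because the minimum weight of a basis is a concave function of the weights.

3. The functions $\Phi$ of the bodies between $K'$ and $K$ form a compact family under uniform convergence, by the Arzelà-Ascoli theorem. By (2), the quantity $\mathrm{ex}_w(K^*,K')-\Lambda\,\mathrm{vol}(K^*\setminus K')$ is continuous on this family. By additivity, a minimizer $K^*$ has both properties. $\square$

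We now fix the constants

$$L=8(k+1),\qquad R=40/\gamma,\qquad R'=(41+3L)/\gamma,\qquad D=kL(3R')^d,$$

$$\kappa=8^{-d}/2,\qquad \Lambda=\big\lfloor6D\,(2/(\kappa\gamma))^d\big\rfloor+1=O_k(\varepsilon^{-2d}),$$

and the sets

$$Q=\{q:\ q\le4\cdot\mathbf 1\},\qquad Q^-=\{q\in Q:\ \textstyle\sum_iq_i\le-R\},\qquad\Delta=\{\lambda:\ \lambda\ge\gamma\mathbf 1,\ \sum_i\lambda_i=1\}.$$

For $\lambda\in\Delta$ and $q\in Q^-$ we have

$$\lambda\cdot q=4-\lambda\cdot(4\cdot\mathbf 1-q)\le4-\gamma R=-36.\tag{3}$$

The next lemma bounds the excess independently of the matroid and the costs.

**Lemma 5.** *If $b$ is feasible and $f$ is given by Lemma 2, then $\mathrm{ex}_{Lf}(Q,Q^-)\le D$.*

*Proof.* Let $w=Lf$ and $P(B^*)\le b$. For $p\in\mathbb R^k$, put

$$I_i=\{e:\ w_i(e)\le p_i\},\qquad I=\bigcap_iI_i,\qquad X_p=\{e\in I:\ \textstyle\sum_i(p_i-w_i(e))<R+4k\}.$$

Each element lies in $X_p$ for a set of $p$ of volume $\mathrm{vol}(Q\setminus Q^-)$. After the substitution $p\mapsto4\cdot\mathbf 1-p$, the excess is therefore the integral of the left side of

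$$r(I)-r(I\setminus X_p)-\#(B^*\cap X_p)\ \le\ r(X_p\mid B^*\cap I)\ \le\ \sum_{i=1}^k r(X_p\mid B^*\cap I_i).\tag{4}$$

To see the first inequality, add $B^*\cap X_p$ to $I\setminus X_p$. The resulting set contains $B^*\cap I$, so submodularity applies. The second inequality holds because $G\mapsto r(X_p\cup G)-\#G$ is nonnegative and submodular on the subsets of $B^*$.

Fix $i$ and $p_i$, and contract $B^*\cap I_i$. Then $B^*\setminus I_i$ is a basis of the minor. Let $e\in X_p\setminus B^*$, and let $e'\in B^*\setminus I_i$ belong to its fundamental circuit. Then $B^*-e'+e$ is a basis of $M$ and $w_i(e')>w_i(e)$. By Lemma 2, $\|w(e')-p\|\le R+4k+3L/\gamma\le R'$. So, in the minor, $X_p\setminus B^*$ is spanned by the elements $e'\in B^*\setminus I_i$ with $\|w(e')-p\|\le R'$.

Let the other $d$ coordinates of $p$ range over a translate of $3R'\mathbb Z^d$. These spanning sets are then disjoint subsets of a basis, so the ranks add:

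$$\sum_pr(X_p\mid B^*\cap I_i)=r\Big(\bigcup_pX_p\ \Big|\ B^*\cap I_i\Big)\le r(I_i)-\#(B^*\cap I_i).$$

The integral of the right side over $p_i$ is $w_i(B^*)-\min_Bw_i(B)\le L$. Integrating over the translates and summing over $i$ gives the bound $kL(3R')^d$. $\square$

Leanness is a statement about volumes, but it has a consequence at individual points.

**Lemma 6.** *Let $f$ be any generic map and let $L'\ge4(k+1)$. Let $\beta$ be a nonconstant nondecreasing affine function with $\beta\le2$ on a body $K$. Suppose that $K$ is $\Lambda'$-lean over $K\cap\{\beta\le0\}$ for $L'f$. Then there is a strict partial order $\prec$ on $\mathbb R^k$ with the following properties.*

1. *$\Phi_K(q')<\Phi_K(q)$ implies $q'\prec q$, and $q'\prec q$ implies $\Phi_K(q')\le\Phi_K(q)$.*
2. *For every $q\in K$ with $\beta(q)\ge1$, some set $U$ of at most $n+\Lambda'+2k$ elements contains both $N_f(q,\{q':q'\prec q\})$ and the greedy basis for $\lambda\cdot f$, for some nonzero $\lambda\ge0$.*

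*Proof.* Let $q^\circ=q-\Phi_K(q)\mathbf 1$, which is a boundary point of $K$. Define $q'\prec q$ if $\Phi_K(q')<\Phi_K(q)$, or if these values are equal and the smallest face of $K$ containing $q'^\circ$ has larger dimension than the smallest face containing $q^\circ$. Property 1 is clear.

Let $q\in K$ and $\beta(q)\ge1$. Then $\beta(q^\circ)\ge1$. The set $K^+=K\cap\{\beta\ge0\}$ is compact, so $q^\circ$ is a convex combination of at most $k+1$ of its extreme points. Since $\beta\le2$, one of them, $x$, has $\beta(x)>0$ and coefficient at least $1/(2k+2)$. Hence

$$x+L'v\in K\quad\Longrightarrow\quad q^\circ+2v\in K .$$

Put $w=L'f$ and $Y_e=\{e'\ne e:\ x+w(e')-w(e)\in K\}$. Let $U_0=\{e:\ e\notin\mathrm{cl}\,Y_e\}$. We first show that $\#U_0\le n+\Lambda'$.

Take a small open ball $O$ around $x$ on which $\beta>0$. Since $x$ is extreme, some open halfspace contains $x$ and misses $K^+\setminus O$. Let $S$ be its intersection with $K$. This cap is convex and misses $\{\beta=0\}$, so $S\subseteq O$. It has positive volume, and $K\setminus S$ is a body containing $K\cap\{\beta\le0\}$.

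Choose $O$ so small that the sets $S-w(e)$ are pairwise disjoint, and that $E_p(K\setminus S)\subseteq Y_e$ whenever $p\in S-w(e)$. This is possible because $w$ is injective and $K$ is closed. For $e\in U_0$ and $p\in S-w(e)$, we then have $r(E_p(K))>r(E_p(K\setminus S))$. Therefore

$$\#U_0\cdot\mathrm{vol}\,S\le\mathrm{ex}_w(K,K\setminus S)+n\,\mathrm{vol}\,S\le(n+\Lambda')\,\mathrm{vol}\,S .$$

Now let $\lambda\ne0$ be an outer normal of $K$ at $q^\circ$. It is nonnegative, and it is also an outer normal at $x$. Let $U$ consist of $U_0$ and the elements tied for $\lambda$. Then $\#U\le n+\Lambda'+2k$.

Let $e\notin U$. Then $Y_e$ spans $e$. For $e'\in Y_e$, the vector $v=f(e')-f(e)$ satisfies $\lambda\cdot v<0$ and $q^\circ+2v\in K$. The first fact shows that $e$ is not in the greedy basis for $\lambda\cdot f$. The second gives $\Phi_K(q+v)\le\Phi_K(q)$.

If equality holds, then $(q+v)^\circ=q^\circ+v$. The smallest face containing this point contains $q^\circ$, and hence the smallest face containing $q^\circ$. The latter face lies in the supporting hyperplane with normal $\lambda$, while $q^\circ+v$ does not. So the dimension increases. In both cases $q+v\prec q$, and thus $e\notin N_f(q,\{q':q'\prec q\})$. $\square$

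### 2.4 Existence of an efficient candidate

Fix a target $b$, and let $f$ and $y$ be as in Lemma 2. A basis $B$ is a *candidate* if $\#(B\setminus G)\le\Lambda+2k$, where $G$ is the greedy basis for $\lambda\cdot f$ for some nonzero $\lambda\ge0$. Let $\mathcal S$ be the set of candidates.

The basis $G$ depends only on the face containing $\lambda$ in the arrangement of the hyperplanes $\lambda\cdot(f(e)-f(e'))=0$. There are $O(m^{2k})$ faces, and they can be listed in polynomial time. So $\mathcal S$ has $m^{O(\Lambda)}$ members and can be enumerated.

Put

$$a=\frac{\gamma^d}{8k\,\#\mathcal S},\qquad\delta=\frac{\kappa a}2,\qquad W=[0,\gamma]^d\times\{0\}.$$

Divide $W$ into cubes of side $a/2$, and let $T$ be the set of their centers. We assign a weight vector $\lambda_B$ to each candidate by solving the linear program

$$\min\sum_{t\in T}\phi_t\quad\text{s.t.}\quad\phi_t\ge\lambda_B\cdot(t-y(B)),\quad\lambda_B\in\Delta\qquad(B\in\mathcal S,\ t\in T).\tag{5}$$

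Geometrically, we put a hyperplane through the value of each candidate, and make the region below all these hyperplanes as large as possible over $W$. Fix any optimal solution.

**Proposition 1.** *Let $b$ be feasible. There are a candidate $A$ and a body $K$ with $Q^-\subseteq K\subseteq Q$ such that, with $\lambda=\lambda_A$:*

1. *$K$ is $\Lambda$-lean over $Q^-$ for $Lf$;*
2. *no basis has its value in the interior of $K$;*
3. *$y(A)\le(1+3k\gamma)\mathbf 1$;*
4. *$\lambda\cdot q\le\lambda\cdot y(A)$ for all $q\in K$, and $y(A)+u-(\lambda\cdot u)\mathbf 1\in K$ for all $u\in H$ with $\|u\|\le\delta$.*

*In particular, $A$ is efficient.*

*Proof.* Let $\Phi_0(q)=\max_{B\in\mathcal S}\lambda_B\cdot(q-y(B))$ and $K_0=Q\cap\{\Phi_0\le0\}$. By (3), $Q^-\subseteq K_0$. Let $K$ be the body given by Lemma 4(3) for $Q^-\subseteq K_0$ and $w=Lf$. Then property 1 holds.

*Step 1: the interior of $K$ contains no value.* Apply Lemma 6 with $\beta(q)=1+\sum_iq_i/R$. Choose a basis $B$ whose value is $\prec$-minimal among the values of all bases. It minimizes $\Phi_K(y(B))$. Suppose that this minimum is negative. Since $\beta(y(B))\ge1$, Lemmas 3 and 6 give $B\subseteq U$, so $B\in\mathcal S$. But then $\Phi_K(y(B))\ge\Phi_0(y(B))\ge0$. This proves property 2.

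*Step 2: $K$ keeps most of the surface $\{\Phi_0=0\}$.* Let

$$\Omega=\{t\in H:\ \Phi_K(t)>\Phi_0(t)\ \text{ and }\ \Phi_K(t)\ge\Phi_Q(t)+1\}.$$

For $0<s\le1$, let $K_s$ be the body with $\Phi_{K_s}=(1-s)\Phi_K+s\Phi_Q$. Then $K\subseteq K_s\cap K_0\subseteq K_0$. Lemmas 4 and 5 give

$$\Lambda\,\mathrm{vol}\big((K_s\cap K_0)\setminus K\big)\le\mathrm{ex}_w(K_s\cap K_0,K)\le\mathrm{ex}_w(K_s,K)\le s\,\mathrm{ex}_w(Q,K)\le sD .$$

The volume on the left is at least $\int_\Omega\min\{\Phi_K-\Phi_0,\,s\}$. Dividing by $s$ and letting $s\to0$, we obtain

$$|\Omega|\le D/\Lambda.\tag{6}$$

Since $b$ is feasible, some basis has value at most $\mathbf 1$. Property 2 then gives $\Phi_K\ge-1\ge\Phi_Q+1$ on $W$. By (6), $W$ has a point outside $\Omega$, and there $\Phi_0=\Phi_K$. As $\Phi_0$ is 1-Lipschitz,

$$\Phi_0\ge-1-\gamma\quad\text{on }W.\tag{7}$$

*Step 3: choice of $A$.* Each of the distinct affine functions defining $\Phi_0$ attains the maximum on a convex region of $H$. These regions overlap only in null sets. Those meeting $W$ in volume at least $\gamma^d/(2\,\#\mathcal S)=4ka$ cover at least half of $W$. By (6) and the choice of $\Lambda$, one of them, $\hat F$, satisfies

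$$|F|\ge4ka,\qquad|\Omega\cap\hat F|<\tfrac13(\kappa/2)^d\,|F|,\qquad\text{where }F=\hat F\cap W.\tag{8}$$

Let $z$ be the centroid of $F$, and let $F_0=F-z$. Then $F_0$ contains every $u\in H$ with $\|u\|\le a$. Otherwise, by Grünbaum's theorem, more than a third of $F$ would lie in a slab of width $ka$. Since $W$ has Euclidean diameter less than 1, this would give $|F|<3ka$.

Define the convex function $g(t)=\min\{s\ge0:\ t\in z+sF_0\}$. The grid cubes with centers in $F$ lie in $z+2F_0$. The grid cubes that meet $z+F_0/4$ have centers with $g\le1/2$. Comparing volumes, at least a fraction $8^{-d}$ of the points of $T\cap F$ have $g\le1/2$.

By linear programming duality for (5), there are multipliers $\pi(B,t)\ge0$ such that:

- $\sum_B\pi(B,t)=1$ for every $t\in T$;
- $\pi(B,t)>0$ only if $\lambda_B\cdot(t-y(B))=\Phi_0(t)$;
- $\lambda_B$ minimizes $\mu\cdot\sum_t\pi(B,t)(t-y(B))$ over $\mu\in\Delta$.

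Consider the candidates whose affine function is that of $\hat F$. Their total multiplier at $t$ is zero outside $F$, at most one on $F$, and exactly one in the interior of $F$. So the average of $g$ under these multipliers is at most $1-8^{-d}/2=1-\kappa$. By convexity, one of these candidates, $A$, has a barycenter

$$\bar t=\frac{\sum_t\pi(A,t)\,t}{\sum_t\pi(A,t)}\quad\text{with}\quad g(\bar t)\le1-\kappa .$$

In particular, $\bar t+\kappa F_0\subseteq F$.

*Step 4: properties of $A$.* Put $\lambda=\lambda_A$ and $\bar q=\bar t-\Phi_0(\bar t)\mathbf 1$. We have $\Phi_0(\bar t)=\lambda\cdot(\bar t-y(A))$, so the last duality condition reads

$$\mu\cdot y(A)\le\mu\cdot\bar q\quad\text{for all }\mu\in\Delta.\tag{9}$$

By (7), $\bar q\le(1+2\gamma)\mathbf 1$. Taking the vertices of $\Delta$ in (9) and using $y(A)\ge0$, we get $y_i(A)\le(1+2\gamma)/(1-k\gamma)\le1+3k\gamma$. This is property 3.

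For $u\in H$, write $\hat u=u-(\lambda\cdot u)\mathbf 1$. If $u\in\kappa F_0$, then $\bar t+u\in F$, so $\Phi_0(\bar q+\hat u)=0$. By (9),

$$0=\lambda\cdot\hat u\le\Phi_0(y(A)+\hat u)\le\Phi_0(\bar q+\hat u)=0 .$$

Also $\Phi_Q(y(A)+\hat u)\le-2$. Hence, if $y(A)+\hat u\notin K$, the projection of this point to $H$ along $\mathbf 1$ lies in $\Omega\cap\hat F$. This projection is $u$ plus a constant. So the closed convex set $F_1=\{u\in H:\ y(A)+\hat u\in K\}$ covers $\kappa F_0$ up to volume $|\Omega\cap\hat F|$.

Suppose that some $u_0\in(\kappa/2)F_0$ is not in $F_1$. The set $u_0+(\kappa/2)F_0$ lies in $\kappa F_0$ and has centroid $u_0$. By Grünbaum's theorem, more than a third of it misses $F_1$, which contradicts (8). Thus $(\kappa/2)F_0\subseteq F_1$. Together with $K\subseteq K_0$, this gives property 4.

Finally, $y(A)\in K$. By Lemma 2, a basis dominating $A$ would have its value in the interior of $K$. $\square$

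## 3 Algorithm for finding efficient solutions

### 3.1 Algorithm construction

Proposition 1 gives a list of polynomial size that contains a suitable efficient basis. It does not identify this basis, and we do not compute the body $K$. Instead, we give a test that accepts only efficient candidates and is guaranteed to accept the candidate of Proposition 1.

The test uses Lemma 3 to prove, one lattice point after another, that a region contains no values of bases. It works in stages, and each stage halves the distance between this region and the hyperplane through $y(A)$.

Let $A\in\mathcal S$ satisfy $y(A)\le(1+3k\gamma)\mathbf 1$, and let $\lambda=\lambda_A$. Write each point as

$$q=y(A)+u-(\lambda\cdot u)\mathbf 1-\ell\,\mathbf 1,\qquad u\in H,\ \ell\in\mathbb R .$$

We call $\ell=\lambda\cdot(y(A)-q)$ the *depth* of $q$. We use $(u,\ell)$ as coordinates, **with $y(A)$ as the origin**. This change of coordinates preserves volume. For a vector $v$ with coordinates $(u,\ell)$, put $\|v\|_h=\max\{\|u\|,|\ell|/h\}$.

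Since values are nonnegative, every value $y(B)$ has depth at most 2. Moreover,

$$q\in Q\ \text{ and }\ \ell\le16\quad\Longrightarrow\quad\|u\|\le R,\tag{10}$$

because $\lambda\cdot(4\cdot\mathbf 1-q)\le20$ gives $0\le4-q_i\le20/\gamma$ for all $i$.

Let $h_j=4\cdot2^{-j}$, and let $J$ be the least integer with $h_J\le\tau$. Put

$$\sigma=\frac1{8J},\qquad\xi=\frac{\sigma\delta}{5R},\qquad\eta=\frac{\xi^k}{16kL\,m(m+1)(2R)^d}.$$

Note that $2n\eta<\xi<1/8$.

At stage $j$, we use Lemma 1 to round $f$ to a generic map $f_j$ with $\|f_j(e)-f(e)\|_{h_j}\le\eta$. The coordinates $u$ and $\ell/h_j$ of each $f_j(e)$ are chosen as multiples of $\eta/(m^{2k}+1)$. The rounded values $y_j(B)=o+\sum_{e\in B}f_j(e)$ lie on a translate $\Gamma_j$ of the corresponding lattice, and $\|y_j(B)-y(B)\|_{h_j}\le n\eta$. The *window* of stage $j$ is the set of points of $\Gamma_j$ with $\|u\|\le R$ and $0\le\ell\le2h_j$.

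Stage $j$ *marks* some points of its window. We use two more terms.

- A point $q\in\mathbb R^k$ is *cleared at stage $j$* if every $q'\in\Gamma_j$ with $\|q'-q\|_{h_j}\le2n\eta$ is marked at the end of that stage.
- During stage $j$, a point of $\Gamma_j$ is *void* if it has been marked in this stage, or has depth greater than 4, or was cleared at an earlier stage.

Finally, let $\Pi_j$ be the polytope of all points $q$ that satisfy $q\le y(A)$ in the original coordinates and have depth in $[h_j/2,h_j]$.

**Procedure 1** CERTIFY$(A)$

**Input:** A candidate $A$ with $y(A)\le(1+3k\gamma)\mathbf 1$, and its weight vector $\lambda_A$.
**Output:** True or false.

1. For $j=0,\dots,J-1$, perform steps 2 to 4.
2. Compute $f_j$. Initially no point of $\Gamma_j$ is marked.
3. Repeat the following as long as possible. Let $V$ be the current set of void points. Find an unmarked point $q$ of the window such that $N=N_{f_j}(q,V)$ has at most $n+\Lambda+2k+1$ elements and no basis $B\subseteq N$ has $y_j(B)=q$. Mark $q$.
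4. If some point of $\Pi_j$ is not cleared at stage $j$, return false.
5. If no stage has returned false, return true.

### 3.2 Algorithm statement

We first show that the procedure never accepts a dominated basis. This does not require $b$ to be feasible.

**Lemma 7.** *If CERTIFY$(A)$ returns true, then $A$ is efficient.*

*Proof.* We show by induction along the execution that no value $y_j(B)$ is void at stage $j$. Its depth is at most $2+4n\eta<4$. It is never marked, by Lemma 3 and the induction hypothesis. If it had been cleared at a stage $i<j$, then $y_i(B)$ would have been marked, since $\|y_i(B)-y_j(B)\|_{h_i}\le2n\eta$.

For the same reason, no true value $y(B)$ is ever cleared. If $B$ dominates $A$, then $y(B)\le y(A)-\tau\mathbf 1$. So $y(B)$ has depth in $[\tau,2]$ and lies in some $\Pi_j$, and the procedure returns false. $\square$

**Theorem 1.** *Let $b$ be feasible, and let $A$ be the candidate of Proposition 1. Then CERTIFY$(A)$ returns true.*

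*Proof.* Let $K$ be the body of Proposition 1. Multiples $\theta K$ are taken with respect to the origin $y(A)$. All points of $K$ have $\ell\ge0$, and $K$ contains all points with $\|u\|\le\delta$ and $\ell\ge0$.

We first note that, for $0<\theta\le1$,

$$q\in\theta K,\quad h/4\le\ell(q)\le16,\quad\|v\|_h\le\xi\quad\Longrightarrow\quad q+v\in(\theta+\sigma)K.\tag{11}$$

Indeed, $(1-4\xi)q\in\theta K$. The remaining summand $4\xi q+v$ has nonnegative depth, and by (10) its $u$-part has norm at most $5\xi R=\sigma\delta$. So it lies in $\sigma K$.

Put $\theta_j=1-4(j+1)\sigma\ge1/2$. We prove by induction on $j$ that

$$\text{every point of }\theta_jK\text{ with depth in }[h_j/2,h_j]\text{ is cleared at stage }j.\tag{12}$$

This suffices, because $\theta_jK$ is a body containing $y(A)$, and hence contains $\Pi_j$. Fix $j$. Write $h=h_j$ and $\theta=\theta_j+3\sigma$. Then $\theta\le1-\sigma$, and $\theta\le\theta_i$ for all $i<j$.

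*Step 1: a lean body for the rounded instance.* Let $K_1=\theta K$, $w=\theta Lf$ and $\tilde w=\theta Lf_j$. The body $K_1$ is $\Lambda$-lean over $\theta Q^-$ for $w$. By (3), all points of $\theta Q^-$ have depth at least $18>4h$. So $K_1$ is also $\Lambda$-lean over $K_1^-=K_1\cap\{\ell\ge4h\}$.

Let $\tilde K$ be given by Lemma 4(3) for $K_1^-\subseteq K_1$, the map $\tilde w$ and the parameter $\Lambda+1$. Then

$$\mathrm{ex}_{\tilde w}(K_1,\tilde K)\ge(\Lambda+1)\,\mathrm{vol}(K_1\setminus\tilde K),\qquad\mathrm{ex}_w(K_1,\tilde K)\le\Lambda\,\mathrm{vol}(K_1\setminus\tilde K).$$

Thus $\mathrm{vol}(K_1\setminus\tilde K)$ is at most the difference of these two excesses. To bound the difference, we change $w$ into $\tilde w$ one element at a time.

By (10), $K_1\setminus\tilde K$ lies in the box $Z=\{\|u\|\le R,\ 0\le\ell\le4h\}$, which has volume $4h(2R)^d$. Suppose that $w(e)$ is moved by $v$, where $\|v\|_h\le L\eta$. Outside $m+1$ translates of $Z$, the integrand in (1) vanishes both before and after the move. Elsewhere, it changes by at most one for each of the two bodies in which the membership of $p+w(e)$ changes.

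For one body, the points $p$ at which this happens meet each line parallel to $v$ in at most two segments, each no longer than $v$. Within a translate of $Z$, whose side lengths we denote by $s_i$, their volume is therefore at most

$$2\sum_i|v_i|\,\frac{\mathrm{vol}\,Z}{s_i}\le2kL\eta\,\mathrm{vol}\,Z .$$

Summing over the elements, the translates and the two bodies gives

$$\mathrm{vol}(K_1\setminus\tilde K)\le4kL\,m(m+1)\,\eta\,\mathrm{vol}\,Z=\xi^kh.\tag{13}$$

*Step 2: lattice points that get marked.* Let $K_2=\tilde K-\xi h\mathbf 1$, so that $K_2\subseteq\theta K$. No rounded value $y_j(B)$ lies in $K_2$. Otherwise $y(B)$ would be a point of $\theta K$ plus a vector with positive depth and $\|u\|\le n\eta\le\sigma\delta$. It would then lie in the interior of $(\theta+\sigma)K\subseteq K$, contrary to Proposition 1.

Apply Lemma 6 to $K_2$ and $f_j$, with $L'=\theta L$, $\Lambda'=\Lambda+1$ and $\beta=2-(\ell-\xi h)/(2h)$. We claim that every point of $\Gamma_j\cap K_2$ of depth at most $2h$ is marked at the end of stage $j$. By (10), these points lie in the window, and they have $\beta\ge1$.

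Suppose that the claim fails, and let $q$ be a $\prec$-minimal unmarked point among them. Every $q'\in\Gamma_j$ with $q'\prec q$ lies in $K_2$. If its depth is at most $2h$, it is marked by the choice of $q$. If its depth is in $(2h,4]$, it was cleared at an earlier stage by (12). If its depth exceeds 4, it is void by definition. So all these points $q'$ are void.

By Lemma 6, the set $N_{f_j}(q,V)$ then has at most $n+\Lambda+2k+1$ elements. Since $q$ is not a rounded value, step 3 of the procedure could still mark $q$. This contradiction proves the claim.

*Step 3: proof of (12).* Let $q\in\theta_jK$ have depth in $[h/2,h]$, and let $q'\in\Gamma_j$ satisfy $\|q'-q\|_h\le2n\eta$. Put $q''=q'+\xi h\mathbf 1$. Both $q'$ and $q''$ have depth in $[h/4,2h]$.

Two applications of (11) give $q''\in(\theta_j+2\sigma)K$. A third shows that the box $\{q''+v:\ \|v\|_h\le\xi\}$ lies in $K_1$. If $q''\notin\tilde K$, then half of this box lies outside $\tilde K$. That half has volume $(2\xi)^kh/2>\xi^kh$, which contradicts (13). Hence $q''\in\tilde K$ and $q'\in K_2$, so $q'$ is marked by Step 2. $\square$

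It remains to run through a geometric grid of targets.

**Algorithm 1** Find an efficient $\varepsilon$-Pareto set

**Input:** A matroid $M$, integer costs $c_1,\dots,c_k$, and $\varepsilon\in(0,1]$.
**Output:** A set $\mathcal A$ of bases.

1. Set $\mathcal A\leftarrow\emptyset$. Let $\mathcal G$ consist of the numbers $(1+\gamma)^i/2$ for $i=0,1,\dots$, up to the first one that is at least $2nC$.
2. For each $b\in\mathcal G^k$, perform steps 3 and 4.
3. Compute $f$ and $y$ by Lemma 2, list $\mathcal S$, and solve (5).
4. Add to $\mathcal A$ every $A\in\mathcal S$ with $y(A)\le(1+3k\gamma)\mathbf 1$ for which CERTIFY$(A)$ returns true.
5. After all targets have been treated, return $\mathcal A$.

**Theorem 2.** *Fix $k\ge2$. For every matroid given by an independence oracle, all integer costs bounded by $C$ in absolute value, and every $\varepsilon\in(0,1]$, Algorithm 1 returns an efficient $\varepsilon$-Pareto set. It is deterministic and runs in time*

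$$m^{O_k(\varepsilon^{-2(k-1)})}\,(\log C)^{O_k(1)}.$$

*Proof.* By Lemma 7, every returned basis is efficient. Let $B$ be any basis. For each $i$, let $b_i$ be the least member of $\mathcal G$ with $b_i\ge P_i(B)$. This target is feasible. By Proposition 1, Theorem 1 and Lemma 2, the output contains a basis $A$ with

$$P_i(A)\le(1+2k\gamma)(1+3k\gamma)\,b_i\le(1+6k\gamma)\,b_i\qquad\text{for all }i.$$

If $P_i(B)=0$, then $b_i=1/2$, so $P_i(A)<1$ and $P_i(A)=0$. Otherwise $b_i\le(1+\gamma)P_i(B)$, and $P_i(A)\le(1+7k\gamma)P_i(B)\le(1+\varepsilon)P_i(B)$.

We now bound the running time. Call a quantity *small* if it is at most $(m^\Lambda\log C)^{O_k(1)}$. The number of targets, the number of candidates and the size of (5) are small. So are $J$, $1/\eta$, and the encoding lengths of all numbers involved. Each window has $O_k\big((Rm^{2k}/\eta)^k\big)$ points, which is small.

To test whether a point was cleared at an earlier stage, we inspect the stored marks of a small number of lattice points. The set $N$ is then computed with the oracle. If it passes the size test, it contains at most $m^{\Lambda+2k+1}$ bases, which we enumerate. Each window point is marked at most once.

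For step 4 of the procedure, all points of $\Gamma_j$ within distance $2n\eta$ of $\Pi_j$ lie in the window. It therefore suffices to check, by one linear program for each unmarked window point, that its distance from $\Pi_j$ exceeds $2n\eta$. The total time is small, and $\Lambda=O_k(\varepsilon^{-2(k-1)})$. $\square$

## 4 Consequences for the KS solution

**Corollary 1.** *For fixed $k$ and $\varepsilon$, and given positive rationals $\nu_1,\dots,\nu_k$, one can compute in polynomial time an efficient basis $A$ with $\rho(A)\le(1+\varepsilon)\min_B\rho(B)$.*

*Proof.* Take the member of $\mathcal A$ with the smallest KS ratio. $\square$

For $k=2$, the Nadir point is found by two lexicographic greedy computations. Corollary 1 then answers the question of [14] up to a factor $1+\varepsilon$ in the ratio, with no loss in efficiency. For $k\ge3$, we take $\nu$ as input and do not claim to compute the Nadir point.

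Unsupported trees are necessary here. Consider three parallel edges with regrets $(0,2s)$, $(2s,0)$ and $(s+1,s+1)$, where $s\ge2$. Both supported trees have ratio 1, while the third tree has ratio $(s+1)/(2s)$. However, one never has to move far from a supported tree.

**Corollary 2.** *For every basis $B$, there are an efficient basis $A$ and a supported basis $G$ such that $P(A)\le(1+\varepsilon)P(B)$ and $\#(A\setminus G)=O_k(\varepsilon^{-2(k-1)})$.*

*Proof.* Choose $b$ as in the proof of Theorem 2. Proposition 1 gives an efficient $A$ with the required regrets, within $\Lambda+2k$ exchanges of the greedy basis $G$ for $\mu\cdot f$, where $\mu\ge0$ and $\sum_i\mu_i=1$. This holds for every generic perturbation $f$ of $f^0$ allowed in Lemma 2.

Let $f$ tend to $f^0$, and pass to a subsequence on which $A$ and $G$ are constant and $\mu$ converges. For the limit $\mu$, the basis $G$ minimizes $\mu\cdot f^0$. This is a combination of $c_1,\dots,c_k$ with positive coefficients. $\square$

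Three standard arguments show the limits of these results, already for $k=2$.

*The exact KS solution is NP-hard to find.* Take a path in which the $j$-th edge is doubled, with costs $(s_j,0)$ and $(0,s_j)$. The minimum KS ratio is $1/2$ exactly when the numbers $s_j$ can be split into two parts of equal sum. All trees of this instance lie on one edge of the convex hull. So the polynomial-time guarantee of [14] should be read as a comparison with the extreme supported trees.

*Efficiency of an arbitrary tree is coNP-hard to test.* Double these costs, and append a pair of parallel edges with costs $(2s,1)$ and $(0,2s)$. Consider the tree that uses $(2s,1)$ and all edges $(0,2s_j)$. It is dominated exactly when some of the $s_j$ sum to $s$. This is why Procedure 1 is required to accept only one particular efficient candidate.

*For oracle matroids, the running time cannot be polynomial in $1/\varepsilon$.* Doron-Arad, Kulik and Shachnai [4, Theorem 1.3] proved that no pseudo-polynomial oracle algorithm decides whether a matroid with weights $c:E\to\mathbb N$ has a basis of a given weight. With $c_1=c$, $c_2=-c$ and $\varepsilon=1/(c(E)+1)$, a set as in Definition 2 contains a basis of every attainable weight.

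## 5 Conclusion

For a fixed number of linear objectives and a fixed accuracy, we have shown that an approximate Pareto set of exactly efficient spanning trees, or matroid bases, can be computed in deterministic polynomial time. In particular, the KS rule can be approximated over the whole Pareto front without giving up Pareto-optimality. Solutions with these guarantees exist within a constant number of exchanges of the supported ones.

The result concerns worst-case complexity. Its exponent is large, and we make no claim of practical performance. It remains to determine the smallest number of exchanges in Corollary 2, and whether the exponent can be made independent of $\varepsilon$.
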